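# On the inefficiency of Kullback-Leibler cross-validation for histogram density estimation

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how badly Kullback-Leibler cross-validation (*KLCV*) can perform when it selects the number of equal bins of a histogram on $[0,1]$. Let $Q_n$ be the Kullback-Leibler loss of the selected histogram divided by that of the best one. The density $f$ is assumed to be bounded and almost everywhere positive, with a continuous nonzero derivative on some interval. If Fisher information is finite then $\limsup Q_n\le 9$ almost surely, and quartic densities show that 9 cannot be reduced. If $f$ is positive and continuously differentiable on $(0,1)$, and $\sqrt f$ is Hölder continuous of order $\rho<1$, then $Q_n=o(n^\gamma)$ almost surely, where $\gamma=2(1-\rho)/\{3(1+2\rho)\}$. This bound is also best possible. In the same class, $Q_n$ can exceed a small positive power of $n$ on a set of sample sizes whose logarithmic density is arbitrarily close to one. By contrast, Akaike's criterion, confined to histograms without empty bins, is asymptotically optimal for all these densities.

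## 1. Introduction

Least-squares cross-validation selects a histogram which is asymptotically optimal in $L^2$ for every bounded density satisfying a mild nondegeneracy condition (Stone [13]). One might hope that *KLCV* does the same for Kullback-Leibler loss, at least up to a constant factor.

Hall [8] identified an obstacle. The loss is finite when every bin holds at least one observation, but the criterion requires two. He studied densities which behave like powers at the ends of their support, and found the damage to be limited: the ratio of the cross-validatory number of bins to the best number has a proper limit law with no atom at zero.

In this paper we ask how far that favourable verdict extends beyond power-law tails. We measure performance by the inefficiency $Q_n$, the ratio of achieved loss to least possible loss. Under the assumptions in the Summary, our conclusions are as follows. Each holds with probability one for a fixed density.

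*(i) Finite Fisher information*

Here $\limsup Q_n\le9$, regardless of where or how fast the density vanishes. The constant 9 is approached by densities proportional to $(x-x_0)^4$, for suitable rational $x_0$.

*(ii) Irregular tails*

Retain Hall's assumption that $f$ is positive and continuously differentiable on $(0,1)$, but replace his tail model by Hölder continuity of $\sqrt f$, of order $\rho<1$. Then $Q_n=o(n^\gamma)$, and no smaller bound is valid for the whole class. The exponent $\gamma$ is positive for every $\rho<1$, and tends to $2/3$ as $\rho\to0$.

Polynomial inefficiency can persist for nearly all sample sizes, in the sense of logarithmic density. It cannot persist for all of them, since $\liminf Q_n\le36$.

*(iii) Other selection rules*

The lower bounds apply to every rule which rejects histograms having a bin with exactly one observation. This includes $V$-fold and leave-$p$-out likelihood cross-validation. The selection problem itself is not at fault, because Akaike's information criterion (*AIC*), minimized over histograms without empty bins, has inefficiency tending to one. Thus the parametric equivalence of *AIC* and cross-validation [14] can fail by a power of $n$ in the loss that both are designed to minimize.

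Chow et al. [4] studied consistency of *KLCV* for histograms, and Taylor [15] applied *AIC* to them. A numerical comparison of many rules is in [5]. Castellan [3] and Birgé and Rozenholc [1] developed modifications of *AIC* with guarantees in Hellinger risk. Saumard and Navarro [11] proved a Kullback-Leibler oracle inequality for another modification, under conditions on the density and on the rate of decay of the bias. For kernel estimators, failures of *KLCV* are described in [2, 7, 12]; those arise from a mismatch between the tails of the kernel and of the density. The closest work to ours remains [8], and we know of no earlier determination of worst-case inefficiency for histograms.

Section 2 reduces the problem to one about bias and bin occupancy, and yields (iii). Sections 3 and 4 give (i) and (ii), respectively. All proofs are in Sect. 5.

## 2. Loss, cross-validation and AIC without tail conditions

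### 2.1. Notation

Let $X_1,X_2,\ldots$ be independent with density $f$ on $[0,1]$. Our basic assumption is that

$$f\text{ is bounded, is positive almost everywhere, and has a continuous nonzero derivative on some interval.}\tag{2.1}$$

The last requirement excludes step functions, and is of the kind used in [13].

Split $[0,1]$ into $m$ equal bins. Let $p_i$ be the probability of bin $i$, and $N_i$ the number of $X_1,\ldots,X_n$ in it. On that bin the histogram is $\hat f\equiv mN_i/n$, and its mean is $f_m\equiv mp_i$. For $n\ge2$ put

$$\mathscr M_k=\mathscr M_k(n)\equiv\{m:\min_iN_i\ge k\},\qquad k=1,2.$$

The loss $L(m)\equiv\int f\log(f/\hat f)$ is finite precisely when $m\in\mathscr M_1$. Following [8], define

$$CV(m)\equiv-n^{-1}\sum_iN_i\log(N_i-1)-\log m,\qquad m\in\mathscr M_2,$$

$$AIC(m)\equiv n^{-1}m-n^{-1}\sum_iN_i\log N_i-\log m,\qquad m\in\mathscr M_1.$$

On $\mathscr M_1$ the two versions of *AIC* in [8] coincide. Let $m^*$, $m^\dagger$ and $\hat m$ be the smallest minimizers of $L$, $CV$ and $AIC$, respectively, and put

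$$Q_n\equiv L(m^\dagger)/L(m^*).$$

### 2.2. A uniform expansion

Write $B(m)\equiv\int f\log(f/f_m)$ for the bias, and set

$$R(m)\equiv B(m)+\tfrac12mn^{-1},\qquad S_n\equiv\log n+n^{-1}\sum_{j=1}^n\log f(X_j).$$

Our first result is an almost sure version of the expansions in [8, Theorems 2.2, 2.3 and 3.1], for histograms without empty bins. It needs no tail model and no further restriction on $m$.

**Theorem 2.1.** *Assume condition* (2.1). *With probability one, $L/R\to1$ and $(AIC+S_n)/R\to1$ uniformly on $\mathscr M_1$, and $(CV+S_n)/R\to1$ uniformly on $\mathscr M_2$.*

It follows that, with probability one, $L(\hat m)/L(m^*)\to1$ and

$$Q_n\sim\tilde Q_n\equiv\min_{\mathscr M_2}R\Big/\min_{\mathscr M_1}R.\tag{2.2}$$

A rule which rejects bins with exactly one observation either chooses from $\mathscr M_2$ or incurs infinite loss. Its inefficiency is therefore at least $\{1+o(1)\}Q_n$. This justifies conclusion (iii).

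The sets $\mathscr M_1$ and $\mathscr M_2$ are linked by a simple fact. An interval of length $3/m$ contains two whole bins of width $1/m$, and so

$$m\in\mathscr M_1\ \text{ and }\ m'\le m/3\quad\text{imply}\quad m'\in\mathscr M_2.\tag{2.3}$$

## 3. Finite Fisher information: bounded inefficiency

We say that Fisher information is finite if $\sqrt f$ is absolutely continuous on $[0,1]$ with a square-integrable derivative. The bias is then asymptotic to a multiple of $m^{-2}$, and (2.3) leads to the following bound.

**Theorem 3.1.** *Assume condition* (2.1), *and that Fisher information is finite. Then $\limsup Q_n\le9$ with probability one.*

If $m\in\mathscr M_1$ is even then $m/2\in\mathscr M_2$, which suggests that the right constant might be 4. However, there is an arithmetic obstruction to merging bins.

**Theorem 3.2.** *Let $q$ and $r$ be positive integers such that $\gcd(q,3s-1)>1$ for all integers $1\le s<r$. Let $f(x)$ be proportional to $(x-x_0)^4$ on $[0,1]$, where $x_0=1-q^{-1}$. Then with probability one,*

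$$\limsup_{n\to\infty}Q_n\ge(3-r^{-1})^2.$$

The bound is $4$ for $x_0=0$, is $25/4$ for $x_0=1/2$, and is $121/16$ for $x_0=9/10$. Taking $q=(3r)!$ with $r$ large shows that the constant in Theorem 3.1 is best possible, even for polynomials.

## 4. Irregular tails: polynomial inefficiency

### 4.1. Size of the inefficiency

Let $0<\rho<1$, and assume that

$$\begin{aligned}&f\text{ is nonconstant, positive and continuously differentiable on }(0,1),\\&\text{and }|f(x)^{1/2}-f(y)^{1/2}|\le C|x-y|^\rho\text{ on }[0,1]\text{ for some }C.\end{aligned}\tag{4.1}$$

This implies (2.1). Put $\gamma\equiv2(1-\rho)/\{3(1+2\rho)\}$.

**Theorem 4.1.** *Assume condition* (4.1). *Then $Q_n=o(n^\gamma)$ with probability one.*

**Theorem 4.2.** *Let $0<\rho<1$, and let $a_n>0$ converge to zero. There is a density satisfying* (4.1), *infinitely differentiable on $(0,1)$, such that with probability one,*

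$$\limsup_{n\to\infty}Q_n/(a_nn^\gamma)=\infty.$$

In the example, the tail carries small oscillations which fit one grid very well. When the first bin of that grid holds a single observation, *KLCV* is forced onto coarser grids, none of which fits.

### 4.2. Frequency of the inefficiency

The accident just described is repaired by a moderate increase in sample size, so one might expect large values of $Q_n$ to be rare. They need not be. The lower logarithmic density of a set $\mathscr N$ of integers is

$$\liminf_{N\to\infty}\ (\log N)^{-1}\sum_{n\in\mathscr N,\,n\le N}n^{-1}.$$

**Theorem 4.3.** *Let $0<\rho<1$ and $0<\delta<1$. There exist a density satisfying* (4.1), *a constant $\zeta>0$, and a nonrandom set $\mathscr N$ of lower logarithmic density at least $1-\delta$, such that with probability one, $Q_n\ge n^\zeta$ for all sufficiently large $n\in\mathscr N$.*

The mechanism is that of the birthday problem. Suppose that each of $G$ good grids has one bin of very small probability $p$, and that these bins are disjoint. One of them receives an observation when $n$ is about $(Gp)^{-1}$. None receives two until $n$ is about $(G^{1/2}p)^{-1}$. We make $G$ a power of $n$.

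The next result shows that $\mathscr N$ cannot contain all large integers, and that the phenomenon disappears for dyadic grids.

**Theorem 4.4.** *Assume condition* (2.1). *Then $\liminf Q_n\le36$ with probability one. If both $m^*$ and $m^\dagger$ are chosen among powers of 2, then with probability one,*

$$\liminf_{N\to\infty}\ (\log N)^{-1}\sum_{n=2}^Nn^{-1}\log Q_n\le\tfrac23.$$

We have not determined the best $\zeta$ in Theorem 4.3, or the best constants in Theorem 4.4.

## 5. Proofs

Positive constants $c,C$ may change from line to line, and $\asymp$ means that a ratio lies between two such constants. Put $u\equiv\sqrt f$ and $D(a,b)\equiv a\log(a/b)-a+b$. Then

$$(\sqrt a-\sqrt b)^2\le D(a,b)\le(a-b)^2/b.\tag{5.1}$$

The contribution of a bin $I$ to $B(m)$ is $B_I\equiv\int_ID(f,f_m)=\min_{z>0}\int_ID(f,z^2)$. Hence for every $z>0$,

$$\int_I(u-f_m^{1/2})^2\le B_I\le(1+z^{-1}\sup_Iu)^2\int_I(u-z)^2.\tag{5.2}$$

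Taking $z=\sup_Iu$ gives

$$B_I\le4m^{-1}(\sup_Iu-\inf_Iu)^2\le4m^{-2}\int_I(u')^2,\tag{5.3}$$

the last step requiring absolute continuity.

Under (2.1), $B(m)>0$ for every $m$, and $|u'|$ is bounded away from zero on some interval. So (5.2) yields

$$B(m)\ge cm^{-2},\qquad R(m)\ge cn^{-2/3}.\tag{5.4}$$

Also $B(m)\to0$, since $f_m\to f$ boundedly in measure. Each fixed $m$ eventually belongs to $\mathscr M_1$. Therefore the minimizer of $R$ over $\mathscr M_1$, which we call $\tilde m$, tends to infinity almost surely.

We use Rosenthal's inequality [9, p. 23]: for independent centred variables and integers $\nu\ge1$,

$$E\Big(\sum V_i\Big)^{2\nu}\le C_\nu\Big\{\Big(\sum EV_i^2\Big)^\nu+\sum EV_i^{2\nu}\Big\}.$$

We also use the Hewitt-Savage law, by which events invariant under finite permutations of the $X_j$ have probability zero or one.

*Proof of Theorem 2.1.* Put $\mu_i\equiv np_i$ and $Y_j\equiv\log\{f(X_j)/f_m(X_j)\}$, and define

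$$g_1(\mu,N)\equiv D(\mu,N),\qquad g_2(\mu,N)\equiv D(N,\mu),\qquad g_3(\mu,N)\equiv N\log\{N/(N-1)\},$$

with $g_1\equiv0$ if $N=0$ and $g_3\equiv0$ if $N\le1$. Let $\Sigma_k\equiv\sum_ig_k(\mu_i,N_i)$. On the respective domains,

$$nL=nB+\Sigma_1,\qquad n(AIC+S_n)=\sum Y_j+m-\Sigma_2,\qquad n(CV+S_n)=\sum Y_j+\Sigma_3-\Sigma_2.$$

It suffices to show that $\Sigma_1,\Sigma_2,\Sigma_3$ and $\sum Y_j$ equal $m/2,m/2,m$ and $nB$, respectively, up to errors $o(nR)$ uniformly on $\mathscr M_1$.

*Step (i): small bins.* Call a bin small if $\mu_i\le\log\log n$. Call $m\le n$ regular if it has at most $3(\log n)^3$ small bins and $\min_i\mu_i\ge n^{-4}$. This property is nonrandom.

For large $n$, a small bin is empty with probability at least $(\log n)^{-2}$. Multinomial counts are negatively associated [10], so the chance that several bins are all occupied is at most the product of their separate chances. Hence $P(m\in\mathscr M_1)\le n^{-3}$ for irregular $m$. By the Borel-Cantelli lemma, all members of $\mathscr M_1$ are eventually regular.

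By Chernoff's bound, all small bins of all grids with $m\le n$ eventually have $N_i\le(\log n)^2$. For regular $m$, small bins then contribute $O\{(\log n)^6\}=o(nR)$ to each $\Sigma_k$.

*Step (ii): other bins.* Let $N$ be Poisson with mean $\mu\ge1$, and put $Z\equiv(N-\mu)/\sqrt\mu$. By (5.1), treating $N\ge\mu/2$ and $N<\mu/2$ separately,

$$0\le g_1\le2Z^2+16Z^4,\qquad0\le g_2\le Z^2,\qquad0\le g_3\le2.$$

Thus all moments of $g_k$ are bounded uniformly in $\mu$. Taylor expansion and uniform integrability give $Eg_1\to\frac12$, $Eg_2\to\frac12$ and $Eg_3\to1$ as $\mu\to\infty$.

For independent Poisson counts, Rosenthal's inequality shows that the sum of $g_k-Eg_k$ over bins which are not small exceeds $n^{1/12}m^{1/2}$ in absolute value with probability $O(n^{-\lambda})$, for every $\lambda$. Conditioning the total count to equal $n$ multiplies this probability by at most $Cn^{1/2}$. Finally, $n^{1/12}m^{1/2}=o(nR)$ by (5.4).

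*Step (iii): empirical bias.* For regular $m$ and large $n$ we have $Y_1\le6\log n$ and $E(e^{-Y_1}-1+Y_1)=B$. For $k\ge2$ and $y\le6\log n$,

$$|y|^k\le C_k(\log n)^k(e^{-y}-1+y).$$

Rosenthal's inequality now gives $E(\sum Y_j-nB)^{2\nu}\le C_\nu(\log n)^{2\nu}(nR)^\nu$. Therefore

$$\Big|\sum Y_j-nB\Big|\le n^{1/12}(nR)^{1/2}=o(nR)$$

except with probability $O(n^{-\lambda})$. Sum the exceptional probabilities in Steps (ii) and (iii) over $m\le n$, and apply the Borel-Cantelli lemma. □

*Proof of Theorem 3.1.* We have $m^2B(m)=\int\phi_m$, where $\phi_m\equiv m^3B_I$ on each bin $I$. By (5.3), $\phi_m$ is at most four times the bin average of $(u')^2$, so the $\phi_m$ are uniformly integrable. At each point where $f$ is positive and differentiable, Taylor expansion gives $\phi_m\to(f')^2/(24f)$. Hence

$$B(m)\sim bm^{-2},\qquad b\equiv\tfrac1{24}\int(f')^2f^{-1}\in(0,\infty).\tag{5.5}$$

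Consequently $R(\lfloor\tilde m/3\rfloor)\le\{9+o(1)\}R(\tilde m)$. Now use (2.2) and (2.3). □

*Proof of Theorem 3.2.* Fix $1<t_0<3-r^{-1}$. Choose $m=m_n\sim n^{1/5}$ with $m\equiv-1\pmod q$, and use the coordinate $y=m(x-x_0)+q^{-1}$. The edges of grid $m$ are then integers. Those of another grid $m'$ are

$$y_j=q^{-1}+t(j+a/q),\qquad j\text{ an integer},$$

where $t=m/m'$ and $a$ is the residue of $m'$ modulo $q$.

*Step (i): trapping a bin.* We claim that there exist $\varepsilon\in(0,\frac14)$ and a finite set $\mathscr K$ of positive integers, mutually at least 3 apart, with the following property. For every $0<t\le t_0$ and every $a$, some interval $[y_j,y_j+t]$ lies in $(k+\varepsilon,k+3-\varepsilon)$ for some $k\in\mathscr K$.

For $t\le1$ any $k$ will do. Fix $t\in[1,t_0]$ and $a$. We first find integers $j,k$ such that

$$k<y_j<k+3-t.\tag{5.6}$$

If $t$ is irrational they exist because the $y_j$ are dense modulo 1. If $3-t=p/s$ in lowest terms, the $y_j$ run modulo 1 through a coset of $s^{-1}\mathbb Z$. Then (5.6) is soluble unless $p=1$ and $sy_0$ is an integer. In that case $s<r$, and $q$ divides $s+(3s-1)a$. A prime dividing both $q$ and $3s-1$ would then divide $s$, which is impossible.

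An orbit of a circle rotation returns with bounded gaps to every open set that it visits. Apply this to $y_j$ modulo 3. We find that, within some residue class modulo 3, the integers $k$ for which (5.6) is soluble have bounded gaps.

Fix a set $\mathscr K_\infty$ of positive integers, mutually at least 3 apart, which contains arbitrarily long progressions of difference 3 in each residue class. For every $(t,a)$, (5.6) has a solution with $k\in\mathscr K_\infty$. The same $j,k$ serve, with a positive margin, in a neighbourhood of $t$. Compactness of $[1,t_0]$ proves the claim.

*Step (ii): an event of positive probability.* Let $E_n$ be the event that all bins of grid $m$ are occupied and that, for each $k\in\mathscr K$, the interval $(k,k+3)$ holds exactly three observations, one in each of

$$(k,k+\varepsilon),\qquad(k+1,k+2),\qquad(k+3-\varepsilon,k+3).$$

The sample intensity in the coordinate $y$ is $\{c+o(1)\}(y-q^{-1})^4$. For a large fixed integer $H$, counts in disjoint subintervals of $[-H,H]$ are asymptotically independent Poisson variables. They meet the requirements of $E_n$ with limiting probability at least $c_0>0$. Here $c_0$ does not depend on $H$, because $\prod_{i\ge1}(1-e^{-ci^4})>0$. The chance of an empty bin outside $[-H,H]$ is at most $C\sum_{i\ge H-1}e^{-ci^4}$, which is below $c_0/2$ for large $H$. So $\liminf P(E_n)>0$.

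On $E_n$ we have $m\in\mathscr M_1$, while Step (i) gives $\mathscr M_2\subseteq[1,m/t_0)$. Since $m/n=o(m^{-2})$, (5.5) gives $\tilde Q_n\ge t_0^2+o(1)$ on $E_n$. With positive probability, $E_n$ occurs infinitely often. By the Hewitt-Savage law, $\limsup\tilde Q_n\ge t_0^2$ almost surely. Let $t_0\uparrow3-r^{-1}$. □

*Proof of Theorem 4.1.* If $0<z\le w$ then

$$D(a,w^2)\le8\{D(a,z^2)+(w-z)^2\}.$$

For $a\ge w^2$ this follows from monotonicity in the second argument. For $a<w^2$, use $D(a,w^2)\le4(\sqrt a-w)^2$ and (5.1).

Let $m\ge3$ and $m'\equiv\lfloor m/3\rfloor$. Put $z_i\equiv(mp_i)^{1/2}$, and let $d_i$ be the supremum of $|u-z_i|$ over bin $i$ of grid $m$. By continuity, $|z_{i+1}-z_i|\le d_i+d_{i+1}$. Each bin of grid $m'$ meets at most six bins of grid $m$. Taking $w$ to be the largest $z_i$ among these, we obtain

$$B(m')\le8B(m)+Cm^{-1}\sum_id_i^2.\tag{5.7}$$

Hölder continuity implies that $d_i\le Cm^{-\rho}$, and that $|u-z_i|\ge d_i/2$ on a part of bin $i$ of length at least $cd_i^{1/\rho}$. By (5.2), $d_i^2\le CB_i^\omega$, where $B_i$ is the bias from that bin and $\omega\equiv2\rho/(1+2\rho)$.

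Fix a small $\eta>0$. Bins inside $[\eta,1-\eta]$ have $d_i\le C_\eta/m$. For large $m$ there are at most $3\eta m$ other bins. By Hölder's inequality, they contribute at most $C\eta^{1-\omega}\{B(m)/m\}^\omega$ to the last term of (5.7). In view of (5.4),

$$R(m')/R(m)\le C_\eta+C\eta^{1-\omega}\{m^{2\rho}R(m)\}^{-1/(1+2\rho)}.$$

Furthermore,

$$m^{2\rho}R(m)\ge c(m^{2\rho-2}+m^{1+2\rho}n^{-1})\ge cn^{-2(1-\rho)/3}.$$

Taking $m=\tilde m$ and using (2.3), we get $\limsup n^{-\gamma}\tilde Q_n\le C\eta^{1-\omega}$. Let $\eta\downarrow0$. □

The next two proofs superpose perturbations at widely separated scales, a device familiar from slow-rate examples such as those of [6]. They share the following building block.

Let $K\ge8$ be even, let $\ell\ge3K$ be an integer, put $\xi\equiv K/\ell$, and let $K^{-2}\le\varepsilon\le\frac14$. Let $T^0$ be the indicator of the union of the intervals $[i/\ell,(i+1)/\ell]$ over even $i$ with $K\le i<2K$. A *comb* with parameters $(\ell,\xi,\varepsilon)$ is an infinitely differentiable function $T$, with values in $[0,1]$ and $|T'|\le\ell/\varepsilon$, which equals $T^0$ except within $\varepsilon/\ell$ of its $K$ jumps.

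**Lemma 5.1.** *Suppose that $u=w(1+T)$ on $[\xi/2,3\xi]$, where $T$ is such a comb, $h\le w\le\Lambda h$ and $|w'|\le\Lambda h/\xi$. The following bounds hold with constants depending only on $\Lambda$.*

(a) *If $m\le2\ell$ and $\kappa\equiv\min\{1,\xi|m-\ell|,\xi(2\ell-m)\}$, then $B(m)\ge h^2\xi(c\kappa-C\varepsilon)$.*

(b) *If $\xi|m-\ell|\le1$, then bins meeting the support of $T$ contribute at most $Ch^2\xi(\xi|m-\ell|+\varepsilon)$ to $B(m)$.*

*Proof.* (a) For $K\le i<2K$, let $\delta_i$ be the smaller of $1/(2\ell)$ and the distance from $i/\ell$ to the nearest edge of grid $m$. The open intervals with centres $i/\ell$ and radii $\delta_i$ are disjoint, and each lies in one bin.

On the $i$'th interval replace $u$ by $w(i/\ell)(1+T^0)$. The total integrated squared error is at most $Ch^2\xi(\varepsilon+K^{-2})$. The replacement jumps by at least $h$ at the centre, so its squared $L^2$ distance from any constant is at least $h^2\delta_i/2$. By (5.2), it remains to prove that $\sum\delta_i\ge c\xi\kappa$.

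If $m\le\ell/2$, at least one of any two consecutive $\delta_i$ equals $1/(2\ell)$, which suffices. Otherwise put $\alpha\equiv\|m/\ell\|$, where $\|\cdot\|$ denotes distance to the nearest integer. Then $K\alpha\ge\kappa$ and $\delta_i\ge\|i\alpha\|/(2\ell)$. We may assume $\alpha>0$. With $s\equiv\min\{K/2,\lfloor1/(2\alpha)\rfloor\}$,

$$\|i\alpha\|+\|(i+s)\alpha\|\ge s\alpha\ge\kappa/4.$$

Summing over $K\le i<3K/2$ gives the required bound.

(b) Move each jump $i/\ell$ of $T^0$ to $i/m$. The resulting function $T^1$ is constant on bins, and $\int(T-T^1)^2\le C\xi(\xi|m-\ell|+\varepsilon)$. The bins in question lie in $[\xi/2,3\xi]$, and $w$ varies by at most $Ch/K$ on each. Apply (5.2), with $z$ the value of $w(1+T^1)$ at the centre of the bin. □

*Proof of Theorem 4.2.* *Step (i): the density.* Put $\xi_1\equiv1/8$. Given $\xi_j$, choose a large integer $\ell_j$ such that $\xi_j\ell_j$ is even, and define

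$$n_j\equiv\ell_j^3,\qquad h_j\equiv\ell_j^{-3\rho/(1+2\rho)},\qquad\varepsilon_j\equiv\ell_jh_j^{1/\rho},\qquad\xi_{j+1}\equiv1/(4\ell_j).$$

Then

$$h_j^2\ell_j^2=\varepsilon_j^{-1}=n_j^\gamma.\tag{5.8}$$

We take $\ell_j$ so large that $4/\ell_j\le h_j\le\xi_j/4$ and that $(\ell_j,\xi_j,\varepsilon_j)$ are valid parameters for a comb $T_j$. A further requirement on its size appears in Step (iii).

Let $v_0$ be nondecreasing and infinitely differentiable on $(0,1]$, with $v_0'\le5$. Choose it so that $v_0=h_j$ on $[\xi_j/2,3\xi_j]$, and $v_0(x)=x$ outside the disjoint intervals $[h_j/2,4\xi_j]$. Put

$$v\equiv v_0+\sum_jh_jT_j,\qquad f\equiv v^2\Big/\int v^2.$$

The normalizing integral lies in $[\frac14,4]$, whatever the $\ell_j$. Each $h_jT_j$ has $\rho$-Hölder constant at most $h_j(\ell_j/\varepsilon_j)^\rho=1$, and their supports are disjoint. So $f$ satisfies (4.1), and it is infinitely differentiable on $(0,1)$.

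*Step (ii): occupancy.* Write $\ell=\ell_j$ and $n=n_j$. Let $E_j$ be the event that all bins of grid $\ell$ are occupied and that $[0,3/(2\ell)]$ holds exactly one observation.

The expected counts in the first bin, and in each half of the second, lie between positive absolute constants. The expected count in bin $i$ lies between $c\min(i^2,n^\gamma)$ and $Ci^2$. For large fixed $H$, Poisson approximation shows that the first $H$ bins meet the requirements of $E_j$ with probability at least $c_0+o(1)$, where $c_0>0$ does not depend on $H$. Some other bin is empty with probability at most $\sum_{i>H}e^{-ci^2}+\ell e^{-cn^\gamma}$. Hence $\liminf P(E_j)>0$.

On $E_j$ we have $\ell\in\mathscr M_1$ and $\mathscr M_2\subseteq[1,2\ell/3)$.

*Step (iii): bias.* By Lemma 5.1(b) and (5.8), bins meeting the support of $T_j$ contribute at most $C\ell^{-2}$ to $B(\ell)$. All later combs lie in the first bin, where $v\le2/\ell$. On the remaining bins, $v$ has a Lipschitz constant determined by the earlier stages. So (5.3) gives $R(\ell)\le C_j\ell^{-2}$, where $C_j$ is fixed before $\ell_j$ is chosen.

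For large $j$, Lemma 5.1(a) gives $B(m)\ge ch_j^2\xi_j$ for all $m\le2\ell/3$. By (5.8), $\tilde Q_n\ge c_jn^\gamma$ on $E_j$, where $c_j>0$ is also fixed before $\ell_j$ is chosen. Take $\ell_j$ so large that $ja_{n_j}\le c_j$. Then $\limsup\tilde Q_n/(a_nn^\gamma)=\infty$ with positive probability. The Hewitt-Savage law and (2.2) complete the proof. □

*Proof of Theorem 4.3.* We put combs in the left tail, to decide which grids are good. We put troughs in the right tail, to decide which grids are available.

*Step (i): parameters.* Define

$$\eta\equiv\min\{(1-\rho)/2,1/10\},\qquad\beta\equiv(1-\eta)/\eta,\qquad\sigma_k\equiv\tfrac12\eta(\tfrac34)^k.$$

Choose an integer $r$ and $0<\theta<\frac12$ such that

$$\frac{\sigma_0-\sigma_r}{(\sigma_0+2\theta)(1+\theta)}\ge1-\delta,\qquad\sigma_0/\theta\ge2\beta.\tag{5.9}$$

Put $\tau\equiv\eta\theta/3$, $A\equiv1+(\sigma_0+\theta)(1+\theta)/\theta$, and

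$$A'\equiv A-\sigma_0-\theta=1+(A-1)/(1+\theta)\ge2\beta+2\ge20.$$

Let $\ell_j\equiv\lceil\ell_0^{(1+\theta)^j}\rceil$, with $\ell_0$ large. For $j\ge1$ let $T_j$ be a comb with parameters $\ell_j$, $\xi_j\asymp\ell_j^{-\eta}$ and $\varepsilon_j\equiv\ell_j^{-\tau}$. Constants below do not depend on $j$, and we drop that subscript when discussing a single stage.

*Step (ii): the density.* For $0\le k\le r$ put

$$W_k\equiv\{m:\xi|m-\ell|\le\varepsilon^{k/r}\}.$$

Partition $W_0$ into blocks of consecutive integers, so that each $W_k$ is a union of $\asymp\ell^{1.4\sigma_k}$ blocks. This is possible because $W_r$, and each half of each $W_k\setminus W_{k+1}$, has at least $c\ell^{\eta-\tau}$ elements, and $\eta-\tau>1.4\sigma_0$. Number the blocks $1,\ldots,G$, where $G\asymp\ell^{0.7\eta}$.

Use the coordinate $y=1-x$, and call $[i/m,(i+1)/m]$ bin $i$ of grid $m$. Since $1.7\eta<1$,

$$|i/m-i/\ell|=o(\ell^{-1})\quad\text{uniformly in }m\in W_0,\ i\le8G.\tag{5.10}$$

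The *trough* of block $g$ is the union, over $m$ in that block, of the bins with index $i_g\equiv3(G+g)$. By (5.10), the troughs are intervals of length $\sim1/\ell$, separated by gaps of length $\sim2/\ell$. They lie where $y\asymp G/\ell$, so those of different stages are well separated.

Let $U_j$ be an infinitely differentiable function which equals $\ell^{(1-A)/2}(\ell/G)^3<1$ on the troughs, equals 1 at distance $\ell^{-2}$ or more from them, and lies between these values elsewhere. We may arrange that $|U_j'|\le2\ell^2$. Put

$$v(x)\equiv x^\beta(1-x)^3\Big\{1+\sum_jT_j(x)\Big\}\prod_jU_j(1-x),\qquad f\equiv v^2\Big/\int v^2.$$

Then $f$ is positive and smooth on $(0,1)$, and $f\asymp\ell^{1-A}$ on the troughs of stage $j$. Since $(G/\ell)^3\ell^2$ is bounded, $v$ is Lipschitz on $[\frac12,1]$. The $j$'th comb term has amplitude $\asymp\xi^\beta\asymp\ell^{\eta-1}$, and its $\rho$-Hölder constant is at most $C\ell^{\eta-1+\rho(1+\tau)}\le C$. Thus (4.1) holds.

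*Step (iii): bin probabilities.* Let $m$ belong to block $g$. Its bin $i_g$, which we call exceptional, has probability $\asymp\ell^{-A}$. We claim that each of its other bins has probability at least $c\ell^{-A'}$. There are three cases.

If $i>7G$, only troughs of earlier stages affect bin $i$. There $f\ge c\min(x^{2\beta},\ell^{-6},\ell_{j-1}^{1-A})$, and the claim follows from the properties of $A'$.

If $i<2G$, only later troughs affect the bin. Each interval on which they reduce $v$ has length $o(1/\ell)$, and is followed by a longer unaffected interval. So at least a third of the half-bin further from $y=0$ is unaffected, and the probability is at least $c\ell^{-7}$.

If $2G\le i\le7G$ and $i$ is not a trough index, the middle half of the bin is unaffected, by (5.10). If instead $i=i_{g'}$ with $g'\ne g$, then $m$ is larger than all members of block $g'$ or smaller than all of them. The bin therefore protrudes from that trough by at least $3G/(4\ell^2)\ge2\ell^{-2}$. In both situations it contains an unaffected interval of length $\ell^{-2}$, and has probability at least $c\ell^{-8}$.

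*Step (iv): occupancy.* Fix $0\le k<r$, and consider sample sizes

$$\ell^{A-\sigma_k}\le n\le\ell^{A-\sigma_{k+1}}.\tag{5.11}$$

At the smallest such $n$, each nonexceptional bin of each grid in $W_0$ has expected count at least $c\ell^\theta$. Choose one grid from each block of $W_{k+1}$. Their exceptional bins are disjoint, with total expected count at least

$$c\ell^{1.4\sigma_{k+1}-\sigma_k}=c\ell^{0.05\sigma_k}.$$

So $\mathscr M_1$ meets $W_{k+1}$, except with probability at most $C\ell^2\exp(-c\ell^\theta)+\exp(-c\ell^{0.05\sigma_k})$.

At the largest such $n$, the chance that some trough belonging to a block of $W_k$ holds two or more observations is at most

$$C\ell^{1.4\sigma_k-2\sigma_{k+1}}=C\ell^{-0.1\sigma_k}.$$

Outside this event, $\mathscr M_2$ misses $W_k$. It also misses every $m\ge2\min W_k$, since such a grid has a bin inside the trough of the lowest block of $W_k$.

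These probabilities are summable over $j$ and $k$, and counts increase with $n$. Therefore, almost surely, for all large $j$, all $k<r$ and all $n$ in (5.11), the set $\mathscr M_1$ meets $W_{k+1}$, and every $m\in\mathscr M_2$ satisfies $m\le2\ell$ and $\kappa\ge\varepsilon^{k/r}$. Here $\kappa$ is as in Lemma 5.1.

*Step (v): bias.* Lemma 5.1 applies with $h^2\xi\asymp\ell^{\eta-2}$. Since $k<r$, part (a) gives

$$\min_{\mathscr M_2}R\ge c\ell^{\eta-2}\varepsilon^{k/r}.$$

Now let $m\in W_{k+1}$. By part (b), bins meeting the support of $T_j$ contribute at most $C\ell^{\eta-2}\varepsilon^{(k+1)/r}$ to $B(m)$. By the first bound in (5.3), bins meeting $[0,3\xi_{j+1}]$ contribute at most

$$C\xi_{j+1}^{2\beta+1}\le C\ell^{(\eta-2)(1+\theta)}\le C\ell^{\eta-2}\varepsilon.$$

By the second bound in (5.3), all other bins contribute at most

$$C\ell^{-2}\Big(1+\sum_{i<j}\ell_i^{\eta+\tau}\Big)\le C\ell^{-2+(\eta+\tau)/(1+\theta)}\le C\ell^{\eta-2}\varepsilon,$$

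because $\tau(2+\theta)\le\eta\theta$. The term $m/(2n)\le\ell^{-19}$ is smaller still. Hence, throughout (5.11),

$$\tilde Q_n\ge c\varepsilon^{-1/r}\ge cn^{\tau/(rA)}.$$

Take $\zeta\equiv\tau/(2rA)$, and let $\mathscr N$ consist of the integers in $\bigcup_j[\ell_j^{A-\sigma_0},\ell_j^{A-\sigma_r}]$. The $j$'th interval lies in $(\ell_{j-1}^A,\ell_j^A]$. On the logarithmic scale it fills a proportion at least $(\sigma_0-\sigma_r)/(\sigma_0+2\theta)+o(1)$ of that range. Since $\log\ell_j/\log\ell_{j-1}\to1+\theta$, (5.9) shows that $\mathscr N$ has lower logarithmic density at least $1-\delta$. Apply (2.2). □

*Proof of Theorem 4.4.* Let $1/Z_n$ be the supremum of the lengths of subintervals of $[0,1]$ holding at most one of $X_1,\ldots,X_n$. Then $Z_n\uparrow\infty$ almost surely. Cutting an interval at $X_{n+1}$ shows that $Z_{n+1}\le2Z_n$. Every $m<Z_n$ belongs to $\mathscr M_2$, and every $m\in\mathscr M_1$ satisfies $m\le3Z_n$.

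For each large $z$ there is therefore an $n$ with $z\le Z_n<2z$, and this $n$ tends to infinity with $z$. Put $B_*(z)\equiv\min_{m<z}B(m)$. If $\tilde m<z$ then $\tilde Q_n=1$. Otherwise

$$\tilde Q_n\le\frac{B_*(z)+\tilde m/(2n)}{B_*(6z)+\tilde m/(2n)}\le\frac{B_*(z)}{B_*(6z)}.$$

By (5.4), $B_*(6^k)\ge c36^{-k}$, whence $\liminf_kB_*(6^k)/B_*(6^{k+1})\le36$. This proves the first assertion.

For the second, note that (2.2) remains true when all minima are restricted to powers of 2. Let $2^{k_1}$ and $2^{k_2}$ be the largest such powers in $\mathscr M_1$ and $\mathscr M_2$. Fix $N$, and put

$$b_k\equiv\max\{B(2^k),N^{-2/3}/\log N\},$$

which is nonincreasing in $k$. For $n\le N$, (5.4) shows that replacing $B(2^k)$ by $b_k$ changes $R$ by a factor of at most $1+C/\log N$. The argument just given then yields

$$\log\tilde Q_n\le C/\log N+\sum_{k_2<k\le k_1}\log(b_{k-1}/b_k).$$

The event $k_2<k\le k_1$ says that the least count in grid $2^k$ is exactly one. Given this event, exchangeability implies that $X_n$ is alone in its bin with probability at least $1/n$. In that case $n$ is the first sample size at which all $2^k$ bins are occupied. Hence

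$$\sum_nn^{-1}P(k_2<k\le k_1)\le1.$$

It follows that

$$E\sum_{n=2}^Nn^{-1}\log\tilde Q_n\le C+\sum_{k\ge1}\log(b_{k-1}/b_k)\le\{\tfrac23+o(1)\}\log N.$$

By Fatou's lemma and (2.2), the lower limit in the theorem has mean at most $2/3$. By the Hewitt-Savage law it is almost surely constant. □
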